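# From the Integer Lattice to the Permanent: Attainable Accuracy of SO(2) Orientation Estimation on Every Pose Graph, up to a Factor of Two in the Gaussian Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—The accuracy attainable for the orientations in a pose graph is hard to predict, because the error depends on one unknown integer wraparound per loop. At a fixed noise level, no estimator is likely to find all of these integers in a graph with many loops. This paper determines the attainable accuracy for independent wrapped Gaussian noise of known variances, on every connected graph and at every noise level, up to a factor of two in the noise standard deviations. The answer is a ratio of two explicit sums over integer flows. It rests on a randomized estimator whose wraparound error is exactly a discrete Gaussian. We show that the flow sums are approximated by permanents of nonnegative matrices. The answer can therefore be computed in randomized polynomial time when the variances and their reciprocals are polynomially bounded. Analogous results hold for recovering any chosen set of wraparounds, and for the number of hypotheses that a guaranteed estimator needs. We also give graphs on which the usual least-squares maximum likelihood estimate loses a polynomial factor in the noise. The polynomial running time concerns the evaluation of the bounds; we do not give a polynomial-time implementation of the estimator.

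## I. INTRODUCTION

A *pose graph* records what a mobile robot has measured about its trajectory. Its nodes are poses, and its edges are noisy measurements of one pose relative to another. For motion in the plane, the nonlinear part of the estimation problem is to recover the orientations from relative angles known only modulo $2\pi$.

Carlone and Censi [1] showed that this nonlinearity is carried by an integer vector $\gamma^\circ$, which counts the wraparounds along a basis of loops. Once $\gamma^\circ$ is known, the problem is linear and the error is Gaussian. They also showed that maximum likelihood can select a wrong vector and then misplace the orientations badly. Their remedy is a list of hypotheses that contains $\gamma^\circ$ with a prescribed probability.

That guarantee concerns the whole vector $\gamma^\circ$. For a sensor of fixed quality, the list must grow exponentially with the number of loops (Section V-C). Yet many wraparound errors barely affect the relative orientation of two given nodes. This leaves a basic question: *how accurately can that orientation be estimated, when the wraparounds cannot all be resolved?*

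We answer it for independent wrapped Gaussian noise with known variances $\sigma_e^2$. Fix nodes $i$ and $j$. Let $\mathrm{Acc}$ be the largest expected cosine of the error in $\theta_j-\theta_i$ that any estimator can guarantee. Define

$$
V_s=\frac{\sum_{c\,:\ \text{integer flow of one unit from } i \text{ to } j}\ \exp\big(-\frac s2\sum_e\sigma_e^2c_e^2\big)}{\sum_{c\,:\ \text{integer circulation}}\ \exp\big(-\frac s2\sum_e\sigma_e^2c_e^2\big)} .
$$

We prove that, on every connected graph and for all variances,

$$
V_4\ \le\ \mathrm{Acc}\ \le\ V_1 . \tag{1}
$$

Halving the standard deviations turns $V_4$ into $V_1$. Thus $V_1$ cannot be exceeded at the actual noise, and it is reached at half the noise. We also approximate $V_s$ in randomized polynomial time, for polynomially bounded variances and reciprocals.

*Related work in robotics*: The usual predictor of accuracy is the inverse weighted Laplacian, or equivalently the effective resistance. It is exact for linear measurements [2], underlies the Cramér–Rao bounds for rotations [3], and guides the design of pose graphs [4]. It does not account for wraparound errors. Semidefinite relaxations find and certify the optimum of a chordal cost when the noise is small enough [5], [6]. Such a certificate concerns the cost, and does not determine the best possible estimation error.

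*Related work in other fields*: The problem is also called angular synchronization. Its asymptotic minimax error is known on sufficiently dense random graphs with additive Gaussian noise [7]. Abbe *et al.* [8] proved recovery at constant noise on grids of dimension at least three. Garban and Spencer [9] used that approach to deduce long-range order in a ferromagnet. For general graphs, impossibility results follow from information percolation [10] and from correlation inequalities [11], [12]. We know of no earlier achievability result for the circle that matches them up to a constant on all graphs.

In integer estimation, the probability of recovering an *entire* lattice vector has classical bounds [13]. In particular, Chung *et al.* [14] bracket it by theta functions at noise levels a factor of two apart. Their lower bound is a union bound, and is vacuous once full recovery is unlikely. Randomized lattice decoders are studied in [15], with the aim of finding the closest lattice point.

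*Paper outline*: Section II collects the preliminaries, and Section III states the estimation problems. Section IV presents the estimator and derives its error distribution (Theorem 4). Section V proves (1) and its analogues for wraparounds and lists (Theorem 7). Section VI shows how to compute the bounds (Theorem 12). Section VII shows that maximum likelihood has no comparable guarantee.

*Relation with previous work*: We take the separation into integer and real parts from [1]. The impossibility bounds follow from a known inequality, due to Messager, Miracle-Solé and Pfister [11] for rotators and to Regev and Stephens-Davidowitz [12] for lattices. The Appendix includes a proof. The upper bound on the list size is a standard union bound.

The parallelogram identity of Section IV is also used in [12], [16]. Section VI combines a product decomposition of the discrete Gaussian [17], a matching construction for orientations and 0–1 flows [18], [19], and the permanent algorithm of [19]. Bravyi and Gosset [20] used matchings in a similar spirit for quantum ferromagnets.

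To our knowledge, the exact error distribution, the resulting lower bounds for orientations and subsets of wraparounds, and their efficient evaluation are new.

## II. PRELIMINARIES

TABLE I: MAIN SYMBOLS

| Symbol | Meaning |
|---|---|
| $n+1,\ m,\ \ell=m-n$ | Numbers of nodes, edges and independent loops |
| $A,\ C$ | Reduced incidence matrix and cycle basis matrix |
| $P,\ \Sigma,\ P_\gamma$ | Covariances of the edge noise, linear error and loop noise |
| $H$ | Map from wraparound errors to orientation errors |
| $D_s,\ \Theta_s,\ \varphi_s$ | Discrete Gaussian, its normalizer and its characteristic function |
| $V_s(p),\ Q_s(M)$ | Benchmarks for orientations and wraparounds |

### A. Graphs and cycles

Let $\mathcal G$ be a connected directed graph with nodes $0,\dots,n$ and $m$ edges. Parallel edges are allowed and self-loops are not. We assume $\ell=m-n\ge1$, since the problem on a tree is linear.

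The incidence matrix $\bar A$ has $-1$ at the tail and $+1$ at the head of each edge. Deleting the row of node $0$ gives $A$. We list the edges of a spanning tree first and use its fundamental cycle basis. Then $C=(C_T\ \ I_\ell)$ satisfies $CA^{\mathsf T}=0$, and $C^\dagger=(0\ \ I_\ell)^{\mathsf T}$ is a right inverse of $C$.

**Lemma 1** (Integer decompositions).

1) *Every $k\in\mathbb Z^m$ can be written uniquely as $k=A^{\mathsf T}j+C^\dagger\gamma$ with $j\in\mathbb Z^n$ and $\gamma\in\mathbb Z^\ell$. Here $\gamma=Ck$.*
2) *If $c\in\mathbb R^m$ and $Ac=0$, then $c=C^{\mathsf T}w$ with $w=(C^\dagger)^{\mathsf T}c$. In particular, the integer circulations are $C^{\mathsf T}\mathbb Z^\ell$.*

*Proof:* The matrix $A$ is totally unimodular, and its tree columns are invertible. Hence a unique integer $j$ makes $k-A^{\mathsf T}j$ vanish on the tree, which gives the first claim. For the second, $c-C^{\mathsf T}w$ is a circulation supported on the tree, so it is zero. ∎

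### B. Linear estimation

Let $P=\operatorname{diag}(\sigma_e^2)$ with all $\sigma_e>0$, and put

$$
\Sigma=(AP^{-1}A^{\mathsf T})^{-1},\qquad B=\Sigma AP^{-1},\qquad H=2\pi BC^\dagger,\qquad P_\gamma=\frac{CPC^{\mathsf T}}{4\pi^2}.
$$

Direct multiplication gives

$$
BA^{\mathsf T}=I_n,\qquad BPB^{\mathsf T}=\Sigma,\qquad BPC^{\mathsf T}=0. \tag{2}
$$

We write $\|r\|_W^2=r^{\mathsf T}Wr$. On $\mathbb R^\ell$, a norm without a subscript always means $\|x\|^2=x^{\mathsf T}P_\gamma^{-1}x$.

**Lemma 2** (Separation [1, Lemmas 10 and 23]). *For $r\in\mathbb R^m$ and $\theta\in\mathbb R^n$,*

$$
\|r-A^{\mathsf T}\theta\|_{P^{-1}}^2=\|\theta-Br\|_{\Sigma^{-1}}^2+\big\|\tfrac1{2\pi}Cr\big\|^2 .
$$

*Proof:* The ranges of $A^{\mathsf T}$ and $PC^{\mathsf T}$ are orthogonal complements for the inner product given by $P^{-1}$. The components of $r-A^{\mathsf T}\theta$ in them are $A^{\mathsf T}(Br-\theta)$ and $PC^{\mathsf T}(CPC^{\mathsf T})^{-1}Cr$. Add their squared norms. ∎

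### C. Discrete Gaussian distribution on the lattice

For $s>0$ and $y\in\mathbb R^\ell$, let $D_{s,y}$ be the distribution on $\mathbb Z^\ell$ with probabilities proportional to $\exp(-\|v-y\|^2/2s)$. Write $D_s=D_{s,0}$. Its normalizer is the *theta function*, and its characteristic function is real:

$$
\Theta_s=\sum_{v\in\mathbb Z^\ell}e^{-\|v\|^2/2s},\qquad \varphi_s(a)=\mathbb E_{v\sim D_s}\cos(a^{\mathsf T}v).
$$

The function $\varphi_s$ is even and $2\pi\mathbb Z^\ell$-periodic. It is nonnegative by Lemma 14 in the Appendix.

For $p\in\mathbb Z^n$ and an integer matrix $M$ with $\ell$ columns, define

$$
R(p)=p^{\mathsf T}\Sigma p,\qquad V_s(p)=e^{-sR(p)/2}\,\varphi_s(H^{\mathsf T}p),\qquad Q_s(M)=\mathbb P_{v\sim D_s}(Mv=0). \tag{3}
$$

When $p^{\mathsf T}\theta=\theta_j-\theta_i$, the number $R(p)$ is the effective resistance between $i$ and $j$. Lemma 9 shows that $V_s(p)$ is then the flow ratio of the Introduction.

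## III. PROBLEM STATEMENT: ATTAINABLE ACCURACY

Node $0$ fixes the reference frame, and the other nodes have unknown orientations $\theta^\circ\in(-\pi,\pi]^n$. Let $\langle\cdot\rangle_{2\pi}$ denote reduction to $(-\pi,\pi]$. At *noise scale* $t>0$, the measurements are

$$
\delta=\langle A^{\mathsf T}\theta^\circ+\epsilon\rangle_{2\pi}=A^{\mathsf T}\theta^\circ+\epsilon+2\pi k^\circ,\qquad \epsilon\sim\mathcal N(0,tP), \tag{4}
$$

where $k^\circ\in\mathbb Z^m$. The true wraparound vector is $\gamma^\circ=Ck^\circ$.

An estimator knows $\mathcal G$, $tP$ and $\delta$. It may be randomized, and its running time is unrestricted.

**Problem 1** (Accuracy of orientations). *For $p\in\mathbb Z^n$, determine*

$$
\mathrm{Acc}_t(p)=\sup_{\text{estimators }\psi}\ \inf_{\theta^\circ}\ \mathbb E\cos(\psi-p^{\mathsf T}\theta^\circ).
$$

The minimax mean squared chordal error is $2-2\,\mathrm{Acc}_t(p)$.

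**Problem 2** (Recovery of selected wraparounds). *For an integer matrix $M$ with $\ell$ columns, determine*

$$
\mathrm{Suc}_t(M)=\sup_{\text{estimators }g}\ \inf_{\theta^\circ}\ \mathbb P(g=M\gamma^\circ).
$$

By Lemma 1, the wraparounds of any collection of loops have the form $M\gamma^\circ$.

**Problem 3** (Number of hypotheses). *For $\alpha\in(0,1)$, determine the least $N_t(\alpha)$ such that some estimator returns at most $N_t(\alpha)$ vectors and, for every $\theta^\circ$, includes $\gamma^\circ$ with probability at least $\alpha$.*

Replacing $P$ by $tP$ leaves $B$ and $H$ unchanged, multiplies $\Sigma$ by $t$, and turns $D_s$ into $D_{st}$. We therefore take $t=1$ unless stated otherwise.

### A. Splitting the error

As in [1], define a real-valued estimate of the wraparounds, and the orientation estimate associated with an integer vector $\gamma$:

$$
\hat\gamma=\tfrac1{2\pi}C\delta,\qquad \theta^\gamma=B\delta-H\gamma .
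$$

**Lemma 3** (Error decomposition; compare [1, Lemma 17]). *The vectors $x=\hat\gamma-\gamma^\circ$ and $\xi=B\epsilon$ are independent, with $x\sim\mathcal N(0,P_\gamma)$ and $\xi\sim\mathcal N(0,\Sigma)$. For every $\gamma\in\mathbb Z^\ell$,*

$$
\theta^\gamma-\theta^\circ\equiv\xi-H(\gamma-\gamma^\circ)\pmod{2\pi}.
$$

*Proof:* Multiplying (4) by $C$ gives $x=C\epsilon/2\pi$. The distributional claims follow from (2). By Lemma 1, $k^\circ=A^{\mathsf T}j+C^\dagger\gamma^\circ$ for an integer $j$. Hence $B\delta=\theta^\circ+\xi+2\pi j+H\gamma^\circ$. ∎

The vector $\gamma^\circ$ itself depends on the noise. We never assume that it is independent of $x$.

## IV. AN ESTIMATOR WITH AN EXPLICIT ERROR DISTRIBUTION

### A. The dithered estimator

The estimator first corrupts $\hat\gamma$ by half of a random lattice vector. It then samples an integer vector around the corrupted point.

---

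**Algorithm 1**: DITHERED-ESTIMATE

**input**: graph $\mathcal G$, covariance $P$, measurements $\delta$

1. $\hat\gamma\leftarrow C\delta/2\pi$
2. draw $v\sim D_4$, independently of the measurements
3. $y\leftarrow\hat\gamma+v/2$
4. draw $\tilde\gamma\sim D_{2,y}$
5. **return** $\tilde\gamma$ and $\tilde\theta=\langle B\delta-H\tilde\gamma\rangle_{2\pi}$

---

### B. Distribution of the estimate

**Theorem 4** (Exact error distribution). *Assume the model (4) with $t=1$. For every $\theta^\circ$, the error $u=\tilde\gamma-\gamma^\circ$ of Algorithm 1 has distribution $D_4$. It is independent of $\xi\sim\mathcal N(0,\Sigma)$, and*

$$
\tilde\theta-\theta^\circ\equiv\xi-Hu\pmod{2\pi}. \tag{5}
$$

*Consequently, for all $p$ and $M$,*

$$
\mathbb E\cos\big(p^{\mathsf T}(\tilde\theta-\theta^\circ)\big)=e^{-R(p)/2}\varphi_4(H^{\mathsf T}p),\qquad \mathbb P(M\tilde\gamma=M\gamma^\circ)=Q_4(M). \tag{6}
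$$

*Proof:* Put $z=y-\gamma^\circ=x+v/2$ and

$$
F(z)=\sum_{w\in\mathbb Z^\ell}e^{-\|z-w\|^2/4}.
$$

Since $\gamma^\circ$ is an integer vector, the conditional distribution of $u$ given $(\epsilon,v)$ is $D_{2,z}$:

$$
\mathbb P(u=w\mid\epsilon,v)=\frac{e^{-\|z-w\|^2/4}}{F(z)}. \tag{7}
$$

This depends only on $(x,v)$, which is independent of $\xi$. Hence $u$ is independent of $\xi$.

The parallelogram identity gives, for all $z$ and $w$,

$$
\tfrac12\|z-\tfrac w2\|^2+\tfrac18\|w\|^2=\tfrac14\|z\|^2+\tfrac14\|z-w\|^2. \tag{8}
$$

Let $\kappa=\det(2\pi P_\gamma)^{-1/2}$, so that $x$ has density $\kappa e^{-\|x\|^2/2}$. Summing over the values of $v$ and using (8), we find that $z$ has density

$$
\frac{\kappa}{\Theta_4}\sum_{w\in\mathbb Z^\ell}e^{-\|w\|^2/8-\|z-w/2\|^2/2}=\frac{\kappa}{\Theta_4}\,e^{-\|z\|^2/4}F(z). \tag{9}
$$

Now integrate (7) against (9). The factor $F(z)$ cancels, and a second use of (8) gives

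$$
\begin{aligned}
\mathbb P(u=w)&=\frac{\kappa}{\Theta_4}\int e^{-\|z\|^2/4-\|z-w\|^2/4}\,dz\\
&=\frac{e^{-\|w\|^2/8}}{\Theta_4}\int\kappa\,e^{-\|z-w/2\|^2/2}\,dz=\frac{e^{-\|w\|^2/8}}{\Theta_4}.
\end{aligned}
$$

Thus $u\sim D_4$. Equation (5) is Lemma 3. Finally, (6) follows from independence, since $p$ is an integer vector. ∎

### C. Interpretation

The error of a Bayesian estimator is hard to analyze because the posterior has a normalizer that depends on the noise. The dither multiplies a Gaussian density by exactly the normalizer of the sampling step, so the two cancel. This cancellation holds whether or not $\gamma^\circ$ is recoverable.

Theorem 4 therefore describes the error also when many wraparounds are wrong. The corresponding statement in [1, Proposition 22] describes the hypothesis for which all of them are right.

Steps 2 and 4 sample discrete Gaussians in dimension $\ell$. General-purpose methods for this take exponential time. In what follows, Algorithm 1 serves to establish what accuracy is attainable.

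## V. THE ATTAINABLE ACCURACY ON AN ARBITRARY GRAPH

### A. Limits of all estimators

The worst case over $\theta^\circ$ is no better than the average case. It is thus enough to bound the performance when $\theta^\circ$ is uniform.

**Lemma 5** (Posterior distribution). *Let $\theta^\circ$ be uniform. Given $\delta$, the vector $\gamma^\circ$ has distribution $D_{1,\hat\gamma}$. Given $\delta$ and $\gamma^\circ=\gamma$, the vector $\theta^\circ$ is distributed as $\mathcal N(\theta^\gamma,\Sigma)$ modulo $2\pi$.*

*Proof:* The posterior density of $(\theta^\circ,k^\circ)$ on $(-\pi,\pi]^n\times\mathbb Z^m$ is proportional to

$$
\exp\big(-\tfrac12\|\delta-2\pi k-A^{\mathsf T}\theta\|_{P^{-1}}^2\big).
$$

Write $k=A^{\mathsf T}j+C^\dagger\gamma$ and $\theta'=\theta+2\pi j$. By Lemma 1, the map $(\theta,k)\mapsto(\theta',\gamma)$ is a measure-preserving bijection onto $\mathbb R^n\times\mathbb Z^\ell$. Lemma 2, with $r=\delta-2\pi C^\dagger\gamma$, turns the density into

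$$
\exp\big(-\tfrac12\|\theta'-\theta^\gamma\|_{\Sigma^{-1}}^2\big)\,\exp\big(-\tfrac12\|\gamma-\hat\gamma\|^2\big).
$$

The integral of the first factor does not depend on $\gamma$. Both claims follow. ∎

**Proposition 6** (Impossibility bounds). *We have $\mathrm{Acc}_1(p)\le V_1(p)$, $\ \mathrm{Suc}_1(M)\le Q_1(M)$, and $N_1(\alpha)\ge\alpha\Theta_1$.*

*Proof:* Let $\theta^\circ$ be uniform. By Lemmas 5 and 14, for every $a\in\mathbb R^\ell$,

$$
\big|\mathbb E[e^{\mathrm i a^{\mathsf T}\gamma^\circ}\mid\delta]\big|\le\varphi_1(a). \tag{10}
$$

Since $\theta^\gamma=B\delta-H\gamma$, Lemma 5 also gives

$$
\big|\mathbb E[e^{\mathrm i p^{\mathsf T}\theta^\circ}\mid\delta]\big|=e^{-R(p)/2}\,\big|\mathbb E[e^{-\mathrm i p^{\mathsf T}H\gamma^\circ}\mid\delta]\big|\le V_1(p).
$$

The left side bounds $\mathbb E[\cos(\psi-p^{\mathsf T}\theta^\circ)\mid\delta]$ for every estimator $\psi$. This proves the first claim.

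Suppose $M$ has $r$ rows. Fourier inversion and (10) give, for every $g\in\mathbb Z^r$,

$$
\mathbb P(M\gamma^\circ=g\mid\delta)=\int_{[0,1]^r}\mathbb E[e^{2\pi\mathrm i b^{\mathsf T}(M\gamma^\circ-g)}\mid\delta]\,db\le\int_{[0,1]^r}\varphi_1(2\pi M^{\mathsf T}b)\,db=Q_1(M).
$$

This proves the second claim. For $M=I_\ell$, it says that every vector has posterior probability at most $1/\Theta_1$. A list of $N$ vectors therefore has coverage at most $N/\Theta_1$. ∎

### B. Matching bounds

**Theorem 7** (Attainable accuracy up to a factor of two). *Assume the model (4), on any connected graph with any positive variances. For all $t>0$, integer $p$ and $M$, and $\alpha\in(0,1)$,*

$$
V_{4t}(p)\ \le\ e^{-tR(p)/2}\varphi_{4t}(H^{\mathsf T}p)\ \le\ \mathrm{Acc}_t(p)\ \le\ V_t(p), \tag{11}
$$

$$
Q_{4t}(M)\ \le\ \mathrm{Suc}_t(M)\ \le\ Q_t(M), \tag{12}
$$

$$
\alpha\,\Theta_t\ \le\ N_t(\alpha)\ \le\ \frac{\Theta_{4t}}{1-\alpha}. \tag{13}
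$$

*Algorithm 1, run with covariance $tP$, attains the lower bounds in (11) and (12) for all $p$ and $M$ simultaneously.*

*Proof:* By scaling, take $t=1$. The first inequality in (11) holds because $\varphi_4\ge0$. Theorem 4 and Proposition 6 give all the others, except the upper bound in (13).

For that bound, let $L$ count the integer vectors at least as close to $\hat\gamma$ as $\gamma^\circ$ is. The vector $\gamma^\circ+w$ is counted exactly when $x^{\mathsf T}P_\gamma^{-1}w\ge\|w\|^2/2$. The left side is a centered Gaussian with variance $\|w\|^2$, so this event has probability at most $e^{-\|w\|^2/8}$. Hence $\mathbb EL\le\Theta_4$. By Markov's inequality, the $\lfloor\Theta_4/(1-\alpha)\rfloor$ vectors closest to $\hat\gamma$ include $\gamma^\circ$ with probability at least $\alpha$. ∎

The factor $e^{-tR(p)/2}$ is the accuracy of linear estimation with known wraparounds. By (11), not knowing the wraparounds multiplies it by a number between $\varphi_{4t}(H^{\mathsf T}p)$ and $\varphi_t(H^{\mathsf T}p)$. The factor of two affects only this penalty.

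**Proposition 8** (The constants are sharp). *In (12), the constant $4$ cannot be decreased, and $Q_t$ cannot be replaced by $Q_{st}$ for any $s>1$.*

*Proof:* Take a single loop, with $P_\gamma=\tau$, $M=1$ and $t=1$. By Lemma 5, rounding $\hat\gamma$ is optimal for uniform $\theta^\circ$. Its success probability does not depend on $\theta^\circ$, so $\mathrm{Suc}_1=\mathbb P(|x|<1/2)$. Also $Q_s=1/\Theta_s$.

As $\tau\to0$, we have $\log(1-\mathrm{Suc}_1)\sim-1/(8\tau)$ and $\log(1-Q_s)\sim-1/(2s\tau)$. Thus $Q_s>\mathrm{Suc}_1$ for small $\tau$ if $s<4$.

As $\tau\to\infty$, we have $\mathrm{Suc}_1\sim(2\pi\tau)^{-1/2}$ and $Q_s\sim(2\pi s\tau)^{-1/2}$. Thus $Q_s<\mathrm{Suc}_1$ for large $\tau$ if $s>1$. ∎

### C. Large graphs at fixed noise

Suppose that all edges have variance $\sigma^2$. Lemma 2, with $r=2\pi C^\dagger v$ and $\theta=0$, gives $\|v\|^2\le4\pi^2\sigma^{-2}\sum_iv_i^2$. Summing over $v\in\{0,1\}^\ell$, we obtain

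$$
\Theta_1\ge\big(1+e^{-2\pi^2/\sigma^2}\big)^\ell .
$$

At fixed $\sigma$, full recovery is therefore exponentially unlikely in $\ell$, and guaranteed lists are exponentially long. The bounds (11) and (12) can remain informative, because they weigh each wraparound error by its effect on the quantity being estimated.

## VI. COMPUTING THE BOUNDS: FROM THETA FUNCTIONS TO PERMANENTS

Theorem 7 involves infinite sums in dimension $\ell$. No polynomial-time approximation of such sums is known for general lattices. We use the graph to convert them into sums over integer flows, then over sets of arcs, and finally over perfect matchings.

### A. Flow formulation

For $b\in\mathbb R^\ell$ and $p\in\mathbb Z^n$, define

$$
S_s(b)=\sum_{w\in\mathbb Z^\ell}e^{-\frac s2\|C^{\mathsf T}(w+b)\|_P^2},\qquad Z_s(p)=\sum_{c\in\mathbb Z^m:\ Ac=p}e^{-\frac s2\|c\|_P^2}.
$$

**Lemma 9** (Flow representation).

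1) *$\Theta_s=\det(2\pi sP_\gamma)^{1/2}S_s(0)$ and $\varphi_s(2\pi b)=S_s(b)/S_s(0)$.*
2) *$\varphi_s(a)\ge\exp(-\frac s2a^{\mathsf T}P_\gamma a)$. Consequently, the covariance of $D_s$ is at most $sP_\gamma$.*
3) *$V_s(p)=Z_s(p)/Z_s(0)$. Moreover, $V_s(p)\ge e^{-\frac s2\|c\|_P^2}$ for every integer $c$ with $Ac=p$.*

*Proof:* The density of $\mathcal N(0,sP_\gamma)$ has Fourier transform

$$
w\mapsto e^{-2\pi^2s\,w^{\mathsf T}P_\gamma w}=e^{-\frac s2\|C^{\mathsf T}w\|_P^2}.
$$

Poisson summation gives $S_s(b)=\det(2\pi sP_\gamma)^{-1/2}\,\Theta_s\,\varphi_s(2\pi b)$. This proves the first claim.

Pairing $w$ with $-w$ gives

$$
S_s(b)=e^{-2\pi^2s\,b^{\mathsf T}P_\gamma b}\sum_we^{-2\pi^2s\,w^{\mathsf T}P_\gamma w}\cosh(4\pi^2s\,w^{\mathsf T}P_\gamma b)\ge e^{-2\pi^2s\,b^{\mathsf T}P_\gamma b}S_s(0).
$$

This is the inequality in the second claim. Comparing second-order terms at $a=0$ gives the covariance bound.

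For the third claim, fix an integer $c$ with $Ac=p$. One exists on the spanning tree. By (2) and Lemma 1,

$$
c=B^{\mathsf T}p+C^{\mathsf T}b,\qquad b=(C^\dagger)^{\mathsf T}c-\tfrac1{2\pi}H^{\mathsf T}p .
$$

In particular, $\varphi_s(2\pi b)=\varphi_s(H^{\mathsf T}p)$. The integer solutions of $Ac'=p$ are $c'=B^{\mathsf T}p+C^{\mathsf T}(w+b)$ with $w\in\mathbb Z^\ell$. By (2), they satisfy $\|c'\|_P^2=R(p)+\|C^{\mathsf T}(w+b)\|_P^2$. Hence $Z_s(p)=e^{-sR(p)/2}S_s(b)$. The two assertions now follow from the first and second claims, respectively. ∎

### B. From integer flows to sets of arcs

Assume that, for some $U\ge1$,

$$
1/U\le s\sigma_e^2\le U\qquad\text{for every edge } e. \tag{14}
$$

Fix $b$, and let $f\in[0,1)^m$ be the fractional part of $C^{\mathsf T}b$. Since $\bar AC^{\mathsf T}=0$, the vector $d=-\bar Af$ is integer. It satisfies $\sum_id_i=0$ and $|d_i|\le\deg(i)$. With $q_e=e^{-s\sigma_e^2/2}$, Lemma 1 gives

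$$
S_s(b)=\sum_{c\in\mathbb Z^m:\ \bar Ac=d}\ \prod_eq_e^{(c_e+f_e)^2}. \tag{15}
$$

For each edge $e$ and each $k=1,2,\dots$, create two arcs:

- a forward arc, directed as $e$, of weight $q_e^{2k-1+2f_e}$;
- a backward arc, of weight $q_e^{2k-1-2f_e}$.

The weight of a finite set of arcs is the product of their weights. Call the set *feasible* if, at each node $i$, its in-degree minus its out-degree is $d_i$. Let $W_K$ be the total weight of the feasible sets that use only arcs with $k\le K$. Finally, put

$$
\lambda_e=q_e^{f_e^2}\prod_{k\ge1}(1-q_e^{2k}),\qquad\lambda=\prod_e\lambda_e .
$$

**Lemma 10** (Arc representation). *Assume (14), and let $\eta\in(0,1)$. If*

$$
K\ge2U\Big(\frac{mU}2+(m+1)\log(8U)+\log\frac m\eta\Big),
$$

*then $(1-\eta)S_s(b)\le\lambda W_K\le S_s(b)$.*

*Proof:* Jacobi's triple product states that, for $|q|<1$ and $z\ne0$,

$$
\sum_{c\in\mathbb Z}q^{c^2}z^c=\prod_{k\ge1}(1-q^{2k})(1+q^{2k-1}z)(1+q^{2k-1}z^{-1}).
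$$

Take $q=q_e$, replace $z$ by $q_e^{2f_e}z$, and multiply by $q_e^{f_e^2}$. This gives

$$
\sum_{c\in\mathbb Z}q_e^{(c+f_e)^2}z^c=\lambda_e\prod_{k\ge1}(1+q_e^{2k-1+2f_e}z)(1+q_e^{2k-1-2f_e}z^{-1}). \tag{16}
$$

Compare the coefficients of $z^c$. The number $q_e^{(c+f_e)^2}/\lambda_e$ is the total weight of the finite sets of arcs of $e$ having $c$ more forward arcs than backward arcs. By (15), $S_s(b)/\lambda$ is therefore the total weight of all feasible sets. This proves the upper bound.

We next bound the truncation error. By (14), $q_e\le e^{-1/(2U)}$, so $2/(1-q_e)\le8U$. Setting $z=1$ in (16), we see that $\lambda$ times the weight of all finite sets of arcs, feasible or not, equals

$$
\prod_e\sum_{c\in\mathbb Z}q_e^{(c+f_e)^2}\le\prod_e\frac2{1-q_e}\le(8U)^m .
$$

The weights of the arcs with $k>K$ add up to at most

$$
\sum_e\sum_{k>K}2q_e^{2k-3}\le\sum_e\frac{2q_e^K}{1-q_e}\le8Um\,e^{-K/(2U)}.
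$$

Every omitted set contains one of these arcs. Hence

$$
S_s(b)-\lambda W_K\le m(8U)^{m+1}e^{-K/(2U)}\le\eta\,e^{-mU/2}.
$$

It remains to show that $S_s(b)\ge e^{-mU/2}$. The polytope $\{c\in[-1,0]^m:\bar Ac=d\}$ contains $-f$. By total unimodularity it contains an integer point $c$. That point has $|c_e+f_e|\le1$ for all $e$, so its term in (15) is at least $\prod_eq_e\ge e^{-mU/2}$. ∎

### C. From sets of arcs to a permanent

Among the $2mK$ retained arcs, exactly $K\deg(i)$ leave node $i$. Give node $i$ a number $n_i=K\deg(i)+d_i\ge0$ of *slots*. There are $2mK$ slots in total.

Form a square matrix $T$ with a row for each arc and a column for each slot. The row of an arc contains the weight of the arc in every slot of its head, the value $1$ in every slot of its tail, and $0$ elsewhere.

**Lemma 11** (Permanent representation). *We have $\operatorname{per}(T)=W_K\prod_in_i!$.*

*Proof:* A nonzero term of the permanent assigns each arc to a slot of its head or of its tail. Let $X$ be the set of arcs assigned to their heads. The value of the term is the weight of $X$.

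Node $i$ receives $\operatorname{in}_X(i)+K\deg(i)-\operatorname{out}_X(i)$ arcs. This equals $n_i$ at every node exactly when $X$ is feasible. For each feasible $X$, the arcs can be placed in the slots in $\prod_in_i!$ ways. ∎

### D. Complexity

We use the theorem of Jerrum, Sinclair and Vigoda [19]. Given a nonnegative rational matrix and $\eta\in(0,1)$, their algorithm returns its permanent within a factor $1\pm\eta$, with probability at least $3/4$. Its running time is polynomial in the input length and $1/\eta$. Taking medians of independent runs reduces the failure probability exponentially.

**Theorem 12** (Polynomial-time evaluation). *Let $s$ and the variances be rational and satisfy (14). Given $p$, $M$ and $\eta\in(0,1)$, a randomized algorithm computes, with probability at least $3/4$:*

1) *$\Theta_s$ and $\varphi_s(H^{\mathsf T}p)$, each within a factor $1\pm\eta$;*
2) *$Q_s(M)$, within an additive error $\eta$.*

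*Its running time is polynomial in the input length, $U$ and $1/\eta$.*

*Proof:* We first approximate $S_s(b)$ for rational $b$. Choose the smallest $K$ allowed by Lemma 10. The matrix $T$ then has polynomial size, and its nonzero entries lie between $e^{-U(2K+1)/2}$ and $e^{U/2}$.

Round these entries with relative error at most $\eta/(2mK)$. This needs polynomially many bits. It changes the permanent by a factor $1+O(\eta)$, since all its terms are nonnegative. The products defining $\lambda_e$ converge geometrically, with ratio at most $e^{-1/U}$, so $\lambda$ is also computable to this accuracy in polynomial time. Lemmas 10 and 11 and [19] now give $S_s(b)$ within a factor $1+O(\eta)$.

The vector $H^{\mathsf T}p/2\pi=(BC^\dagger)^{\mathsf T}p$ is rational and has polynomial length. The first claim follows from Lemma 9.

For the second, choose a positive integer $J$ of polynomial length with $J^2\ge s\operatorname{Trace}(MP_\gamma M^{\mathsf T})/\eta$. Let $b$ have independent coordinates, uniform on $\{0,1/J,\dots,(J-1)/J\}$. Then

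$$
\mathbb E_b\,\varphi_s(2\pi M^{\mathsf T}b)=\mathbb P_{v\sim D_s}(Mv\equiv0\bmod J).
$$

A nonzero vector divisible by $J$ has Euclidean length at least $J$. By the covariance bound of Lemma 9 and Markov's inequality, the right side therefore lies in $[Q_s(M),Q_s(M)+\eta]$. Since $0\le\varphi_s\le1$, averaging approximations at $O(\eta^{-2})$ independent values of $b$ gives additive error $O(\eta)$.

Rescaling $\eta$ and reducing the individual failure probabilities completes the proof. ∎

The other factor of $V_s(p)$ in (3) is explicit. Under (14), Theorems 7 and 12 thus bracket the answers to Problems 1–3 in randomized polynomial time, without running any estimator.

## VII. CONSEQUENCES

### A. Estimation and the Villain ferromagnet

The wrapped Gaussian density has the Fourier series $\mathcal W_\tau(\omega)=\frac1{2\pi}\sum_ce^{-\tau c^2/2}e^{-\mathrm ic\omega}$. Integrating term by term and using Lemma 9 gives

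$$
V_s(p)=\frac{\int\cos(p^{\mathsf T}\theta)\prod_e\mathcal W_{s\sigma_e^2}\big((A^{\mathsf T}\theta)_e\big)\,d\theta}{\int\prod_e\mathcal W_{s\sigma_e^2}\big((A^{\mathsf T}\theta)_e\big)\,d\theta}.
$$

This is a correlation function of the *Villain model*, a ferromagnet with no random disorder. Consider any sequence of weighted graphs and node pairs. By (11), the attainable accuracy stays bounded away from zero at some fixed noise scale if and only if the Villain correlation does so at some fixed temperature. The passage from estimation to the ferromagnet is the one used in [9]. Theorem 4 supplies its converse.

Quantitative results transfer in the same way. For example, take a square grid wired along its boundary to node $0$, with variance $\sigma^2$ on every edge. The Fröhlich–Spencer theorem [21], in the form of [22, Theorem 1.3], provides constants $\beta_0,c_0>0$ such that, for $p^{\mathsf T}\theta=\theta_j$,

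$$
V_s(p)\ge(1+\operatorname{dist}(j,0))^{-c_0s\sigma^2}\qquad\text{whenever } s\sigma^2<1/\beta_0 .
$$

The case $s=4$ is a lower bound on the accuracy of Algorithm 1, for grids of every size.

### B. Limitations of the maximum likelihood estimate

The maximum likelihood estimate of [1, Problem 3] is the minimizer $\theta^\star$ of

$$
\sum_e\sigma_e^{-2}\big\langle(A^{\mathsf T}\theta-\delta)_e\big\rangle_{2\pi}^2 .
$$

In the single-loop example of [1, Section V], it selects the wrong wraparound when the loop noise exceeds $\pi$. No estimator has a smaller worst-case probability of such an error (see the proof of Proposition 8). The next example shows a failure that other estimators avoid.

Let $\mathcal G_k$ consist of an edge from node $0$ to node $1$, together with $k^3$ internally disjoint paths of $k$ edges between the same nodes. It has $m=k^4+1$ edges.

**Proposition 13** (Polynomial loss of maximum likelihood). *Give every edge of $\mathcal G_k$ the same variance $\sigma_k^2\ge k^{-1/2}$. As $k\to\infty$, the error $\theta^\star_1-\theta^\circ_1$ converges in distribution to the uniform distribution on the circle. In contrast, Algorithm 1 satisfies $\mathbb E\cos(\tilde\theta_1-\theta_1^\circ)\ge e^{-2\sigma_k^2}$.*

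*Proof:* The last claim follows from (6), (11) and Lemma 9, with $c$ the unit flow on the direct edge.

Fix the error $\omega=\theta_1-\theta_1^\circ$, and let $E_j$ be the total noise on path $j$. The residuals on that path are constrained only to sum to $\omega-E_j$ modulo $2\pi$. Their least sum of squares is $\langle\omega-E_j\rangle_{2\pi}^2/k$. Let $\epsilon_0$ be the noise on the direct edge. After rescaling the cost and subtracting a constant, we see that $\theta_1^\star-\theta_1^\circ$ minimizes

$$
k^{-1/2}\langle\omega-\epsilon_0\rangle_{2\pi}^2+X_k(\omega),\qquad X_k(\omega)=k^{-3/2}\sum_{j=1}^{k^3}\Big(\langle\omega-E_j\rangle_{2\pi}^2-\frac{\pi^2}3\Big).
$$

The first term tends to zero uniformly.

Each $E_j$ has variance at least $\sqrt k$. By the Fourier series of the wrapped Gaussian, the $E_j$ modulo $2\pi$ are jointly within total variation $O(k^3e^{-\sqrt k/2})$ of independent uniform variables. We may therefore take them to be uniform.

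The process $X_k$ is then centered and stationary. The function $\langle\cdot\rangle_{2\pi}^2$ is $2\pi$-Lipschitz, so

$$
\mathbb E|X_k(\omega)-X_k(\omega')|^2\le4\pi^2|\omega-\omega'|^2 .
$$

By Kolmogorov's tightness criterion and the central limit theorem, $X_k$ converges in distribution, in the uniform norm, to a continuous stationary Gaussian process $X$. Distinct translates of $\langle\cdot\rangle_{2\pi}^2$ on the circle are distinct functions with the same mean. Hence $\operatorname{Var}(X(\omega)-X(\omega'))>0$ for distinct points of the circle.

A continuous Gaussian process on a compact metric space with this property almost surely has a unique minimizer [23, Lemma 2.6]. By stationarity, that minimizer is uniform. Minimizers converge under uniform convergence to a continuous function with a unique minimizer, which proves the claim. ∎

On these graphs, maximum likelihood is asymptotically uninformative about $\theta_1^\circ$ even at $\sigma=k^{-1/4}\approx m^{-1/16}$. Algorithm 1 has accuracy above $0.98$ at the fixed level $\sigma=0.1$. No constant reduction of the noise can therefore give maximum likelihood the guarantee (11).

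## VIII. CONCLUSION

For independent wrapped Gaussian noise of known variances, the attainable accuracy on any connected pose graph is described by a centered discrete Gaussian on the lattice of [1], up to a factor of two in the noise. The description covers individual orientations, selected wraparounds and lists of hypotheses. It remains valid when full recovery is impossible. For polynomially bounded variances and reciprocals, it can be evaluated in randomized polynomial time.

Two questions remain open here. The first is whether a polynomial-time *estimator* can attain (11) on every graph, possibly with a larger constant. The second is whether an analogue holds for SO(3), where the integer lattice and the additive dither are no longer available.

## APPENDIX

The following inequality is known [11], [12]. We include the duplication argument for completeness.

**Lemma 14** (The centered distribution has the largest Fourier coefficients). *For all $s>0$ and $y,a\in\mathbb R^\ell$,*

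$$
\big|\mathbb E_{v\sim D_{s,y}}e^{\mathrm ia^{\mathsf T}v}\big|\le\varphi_s(a).
$$

*Proof:* For $h\in\{0,1\}^\ell$, define

$$
\Phi(y,a)=\sum_{v\in\mathbb Z^\ell}e^{-\|v-y\|^2/2s+\mathrm ia^{\mathsf T}v},\qquad G_h=\sum_{w\in h+2\mathbb Z^\ell}e^{-\|w-y\|^2/4s+\mathrm ia^{\mathsf T}w/2}.
$$

The map $(v,v')\mapsto(w,w')=(v+v',v-v')$ is a bijection onto the pairs of integer vectors that are congruent modulo $2$. Under this map,

$$
\|v-y\|^2+\|v'\|^2=\tfrac12\|w-y\|^2+\tfrac12\|w'-y\|^2 .
$$

Substituting $v=(w+w')/2$ and $v'=(w-w')/2$ in the absolutely convergent double sums gives

$$
\Phi(y,a)\,\Phi(0,0)=\sum_hG_h^2,\qquad\Phi(y,0)\,\Phi(0,a)=\sum_h|G_h|^2 .
$$

Hence $|\Phi(y,a)|/\Phi(y,0)\le\Phi(0,a)/\Phi(0,0)=\varphi_s(a)$. ∎

## REFERENCES

[1] L. Carlone and A. Censi, "From angular manifolds to the integer lattice: Guaranteed orientation estimation with application to pose graph optimization," *IEEE Trans. Robotics*, vol. 30, 2014. Statement numbers refer to the arXiv version of November 2012.

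[2] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Systems Magazine*, vol. 27, 2007.

[3] N. Boumal, A. Singer, P.-A. Absil, and V. D. Blondel, "Cramér–Rao bounds for synchronization of rotations," *Information and Inference*, vol. 3, 2014.

[4] K. Khosoussi, M. Giamou, G. S. Sukhatme, S. Huang, G. Dissanayake, and J. P. How, "Reliable graphs for SLAM," *Int. J. Robotics Research*, vol. 38, 2019.

[5] D. M. Rosen, L. Carlone, A. S. Bandeira, and J. J. Leonard, "SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group," *Int. J. Robotics Research*, vol. 38, 2019.

[6] A. Eriksson, C. Olsson, F. Kahl, and T.-J. Chin, "Rotation averaging and strong duality," in *Proc. CVPR*, 2018.

[7] C. Gao and A. Y. Zhang, "Exact minimax estimation for phase synchronization," *IEEE Trans. Information Theory*, vol. 67, 2021.

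[8] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, "Group synchronization on grids," *Mathematical Statistics and Learning*, vol. 1, 2018.

[9] C. Garban and T. Spencer, "Continuous symmetry breaking along the Nishimori line," *J. Mathematical Physics*, vol. 63, 2022.

[10] Y. Polyanskiy and Y. Wu, "Application of the information-percolation method to reconstruction problems on graphs," *Mathematical Statistics and Learning*, vol. 2, 2020.

[11] A. Messager, S. Miracle-Solé, and C. Pfister, "Correlation inequalities and uniqueness of the equilibrium state for the plane rotator ferromagnetic model," *Commun. Math. Phys.*, vol. 58, 1978.

[12] O. Regev and N. Stephens-Davidowitz, "An inequality for Gaussians on lattices," *SIAM J. Discrete Mathematics*, vol. 31, 2017.

[13] A. Hassibi and S. Boyd, "Integer parameter estimation in linear models with applications to GPS," *IEEE Trans. Signal Processing*, vol. 46, 1998.

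[14] K.-M. Chung, D. Dadush, F.-H. Liu, and C. Peikert, "On the lattice smoothing parameter problem," in *Proc. IEEE Conf. Computational Complexity*, 2013.

[15] S. Liu, C. Ling, and D. Stehlé, "Decoding by sampling: A randomized lattice algorithm for bounded distance decoding," *IEEE Trans. Information Theory*, vol. 57, 2011.

[16] D. Aggarwal, D. Dadush, O. Regev, and N. Stephens-Davidowitz, "Solving the shortest vector problem in $2^n$ time using discrete Gaussian sampling," in *Proc. STOC*, 2015.

[17] A. W. Kemp, "Characterizations of a discrete normal distribution," *J. Statistical Planning and Inference*, vol. 63, 1997.

[18] M. Mihail and P. Winkler, "On the number of Eulerian orientations of a graph," *Algorithmica*, vol. 16, 1996.

[19] M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *J. ACM*, vol. 51, 2004.

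[20] S. Bravyi and D. Gosset, "Polynomial-time classical simulation of quantum ferromagnets," *Physical Review Letters*, vol. 119, 2017.

[21] J. Fröhlich and T. Spencer, "The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas," *Commun. Math. Phys.*, vol. 81, 1981.

[22] V. Kharash and R. Peled, "The Fröhlich–Spencer proof of the Berezinskii–Kosterlitz–Thouless transition," arXiv:1711.04720, 2017.

[23] J. Kim and D. Pollard, "Cube root asymptotics," *Annals of Statistics*, vol. 18, 1990.
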